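# Convex Mitigation of Attribute Corruption: A Dichotomy and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iacovissi, Lu and Williamson mitigate a Markovian corruption by averaging the loss against the Bayesian inverse of the corruption kernel. The corrected loss is convex whenever the clean one is, but it depends on the unknown clean distribution. We ask whether this dependence can be removed without losing convexity, allowing auxiliary parameters and an arbitrary map from them back to a model. For logistic regression under label corruption, this is known to be possible at no cost. We prove two results for attribute corruption. First, for linear models under Gaussian or Laplace attribute noise, a nondegenerate convex loss has a convex correction with finitely many parameters if and only if it is a polynomial. For every other such loss, including the logistic, hinge and exponential losses, each parameter budget leaves a positive excess risk that does not depend on the noise level. Second, on $N$ generic attribute values in $\mathbb R^d$, logistic regression needs between $N-d+1$ and $N+d$ parameters. With $d$ randomly flipped binary attributes it needs $2^{d-O(\sqrt d)}$. Both results follow from a rigidity theorem for Bayes risks that are affine along long segments.

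**Keywords:** learning theory, Markovian corruption, attribute noise, loss correction, convex surrogates

## 1 Introduction

A learner who receives corrupted data would like to change the loss and keep everything else. Ideally, the new loss is computable from the corruption alone, is as easy to minimize as the old one, and selects the model that clean data would have selected.

Iacovissi, Lu and Williamson (2026) study this program across a taxonomy of Markovian corruptions. They find that label corruption acts on the loss alone, whereas attribute corruption entangles the loss with the model class. To handle the latter they introduce generalized corruption-corrected learning (GCL), in which the loss may depend on the whole model. Their correction formulas use the Bayesian inverse of the corruption. This inverse is a Markov kernel, so it preserves convexity, but computing it requires the clean distribution. The older reconstruction method (Natarajan et al., 2013; van Rooyen and Williamson, 2018) does not need the clean distribution, but its signed weights can destroy convexity.

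The natural improvement would combine the two advantages. We show that under attribute corruption this is essentially possible only by estimating the entire risk function.

### 1.1 Motivations, Approach, and Contributions

Iacovissi et al. read their formulas as suggesting a negative result for attribute corruption. The failure of one formula, however, leaves room for biased losses, reparameterizations and larger models. Our lower bounds allow all three. Table 1 summarizes the consequences for logistic regression.

| Corruption | Convex | Free of the clean distribution | Parameters | Source |
|---|---|---|---|---|
| any | yes | no | $d+1$ suffice | Iacovissi et al. |
| invertible on finite $X$, or Laplace noise | no | yes | $d+1$ suffice | known, §3.1 |
| label flips | yes | yes | $d+1$ suffice | known, §3.1 |
| attribute noise on $N$ generic points | yes | yes | $N-d+1$ to $N+d$ | Corollary 13 |
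| bit flips on $\{0,1\}^d$ | yes | yes | $2^{d-O(\sqrt d)}$ to $2^d+d$ | Corollary 13 |
| Gaussian or Laplace attribute noise | yes | yes | no finite number | Corollary 10 |

*Table 1: Parameters needed to recover the clean logistic regression model with $d$ attributes.*

**C1 A Rigidity Theorem for Bayes Risks.** The standard lower bound on the dimension of a convex surrogate examines one level set at a time. For logistic regression under an invertible corruption of a finite space, it cannot exceed $d+1$. Theorem 6 restricts how different level sets can fit together. It requires no smoothness of the surrogate and no uniqueness of its minimizers.

**C2 A Dichotomy for Continuous Attributes.** Under Gaussian or Laplace attribute noise, polynomial losses are exactly those with a finite-dimensional convex correction (Theorem 9 and Corollary 10). For the other losses, corrections of a fixed dimension cannot even approach zero error.

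**C3 Nearly Tight Counts for Finite Attribute Spaces.** On a generic finite attribute space, we determine the number of parameters for logistic regression up to an additive $2d-1$. On the hypercube we determine the exponent (Theorem 12 and Corollary 13).

## 2 Technical Background

### 2.1 Learning Problems and Corruptions

Let $X\subset\mathbb R^d$ be compact and let $Y=\{-1,+1\}$. A model is an affine score $w:\mathbb R^d\to\mathbb R$, identified with its coefficient vector in $\mathbb R^{d+1}$. A loss is a pair of convex functions $f_+,f_-:\mathbb R\to\mathbb R$. For a finite signed measure $\mu$ on $X\times Y$, the risk is
$$R_\mu(w)=\int f_y(w(x))\,\mu(dx,dy).$$
Models with values in distributions on $Y$ are recovered by reading $w(x)$ as a log-odds. The logistic loss is $f_y(z)=\log(1+e^{-yz})$. We write $\mathcal P$ for the set of probability measures $P$ such that $R_P$ attains its minimum.

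**Assumption 1.** There are $p_0,p_1\in(0,1)$ such that each $F_i=p_if_++(1-p_i)f_-$ has a unique minimizer $\alpha_i$, and $\alpha_0\ne\alpha_1$.

This says that the best score responds to the label frequency. It holds for the logistic, exponential, hinge, squared hinge and squared losses.

A corruption is a known Markov kernel $\kappa:X\times Y\rightsquigarrow\tilde Z$. It sends a measure $\mu$ to $\mu\circ\kappa$, and a function $\hat g$ on $\tilde Z$ to the function $\kappa\hat g$ on $X\times Y$. We abbreviate
$$\kappa_x=\kappa((x,+1),\cdot)+\kappa((x,-1),\cdot).$$
A function $g$ is *estimable* if $g=\kappa\hat g$ for some $\hat g$ such that $\kappa|\hat g|$ is bounded.

### 2.2 Convex Corrections

**Definition 2.** A **convex correction** of dimension $D$ consists of a convex set $U\subseteq\mathbb R^D$, a function $L:U\times\tilde Z\to\mathbb R$ that is convex in its first argument, and an arbitrary link $\psi:U\to\mathbb R^{d+1}$. For every $P\in\mathcal P$, we require each $L(u,\cdot)$ to be $P\circ\kappa$-integrable and the corrected risk
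$$\tilde R_P(u)=\int L(u,\cdot)\,d(P\circ\kappa)$$
to attain its minimum. The **error** of the correction is
$$\sup_{P\in\mathcal P}\ \sup_{u\in\arg\min\tilde R_P}\big[R_P(\psi(u))-\min R_P\big].$$
The correction is **accurate** if its error is zero. We write $e_\kappa(D)$ for the infimum of the errors in dimension $D$.

A correction may depend on $X$, $\kappa$ and the loss, but not on $P$. When $\psi$ is the identity, $L$ is a generalized loss as in GCL, required to be convex in the model. No unbiasedness is required.

## 3 Convex Corrections: Constructions and a First Obstruction

### 3.1 Existing Work on Corrected Losses

The reconstruction method takes $L(w,\cdot)$ to be an unbiased estimator of the clean loss of $w$. Such an estimator exists whenever $X$ is finite and $\kappa$ is invertible. For the logistic loss under independent Laplace noise of scale $\sigma$, it is obtained by applying $\prod_i(1-\sigma^2\partial_{x_i}^2)$ to the loss (Hong and Tamer, 2003). In these cases, convexity is the only obstacle.

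Two known constructions are convex. The first follows Natarajan et al. (2013) and Patrini et al. (2016). The second is the method of moments.

**Proposition 3.**

1. *Let $\kappa$ keep $x$ and flip the label $y$ with probability $\rho_y(x)$, where $\sup_x(\rho_+(x)+\rho_-(x))<1$. Then the logistic loss has an accurate convex correction of dimension $d+1$.*
2. *Suppose that all functions $(x,y)\mapsto f_y(w(x))$ lie in the span of $1$ and estimable functions $g_1,\dots,g_D$. Then there is an accurate convex correction of dimension $D$.*

**Proof.** The logistic loss equals $\log(2\cosh(z/2))-yz/2$. Replace $y$ by its unbiased estimate $(\tilde y+\rho_+-\rho_-)/(1-\rho_+-\rho_-)$. The result is convex in $w$ and satisfies $\tilde R_P=R_P$.

For the second claim, take $L(u,\tilde z)=|u|^2-2\langle u,\hat g(\tilde z)\rangle$. The corrected risk is minimized at $u=\int g\,dP$, which determines $R_P$. Let $\psi(u)$ be a minimizer of that function. ∎

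### 3.2 A Small Example

**Example 4.** Let $X=\{0,1\}$, flip the attribute with probability $\eta\in(0,1/2)$, and use the logistic loss. Suppose that an accurate convex correction has $U=\mathbb R^2$ and the identity link.

Let $w^s$ have scores $0$ at $x=0$ and $s$ at $x=1$. Let $P_{t,s}$ put mass $1-t$ at $x=0$, with a fair label, and mass $t$ at $x=1$, with log-odds $s$. For $0<t<1$, accuracy makes $w^s$ the unique minimizer of the corrected risk.

Letting $t\to0$ shows that every $w^s$ minimizes the corrected risk of the common limit $P_0$. The measure $P_0\circ\kappa$ charges all four examples. If a positive combination of convex functions is constant on a line, each of them is affine on it. Hence every corrected risk is affine on the line $\{w^s\}$ and cannot have a unique minimizer there, a contradiction.

The distribution $P_0$ is on the boundary of the clean simplex, while its corrupted version is in the interior. A label corruption could not have this effect, since it preserves the attribute marginal. The example says nothing yet about auxiliary parameters, and three parameters do suffice here. We now develop an argument that counts them.

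## 4 Consequences of Convexity: Ruled Bayes Risks

A convex function $\Phi$, with values in $(-\infty,\infty]$, is **$\Lambda$-ruled** over an open ball $G$ if it is finite on $G$ and every $\theta\in G$ has a unit vector $e$ such that $\Phi$ is finite and affine on $\theta+[-\Lambda,\Lambda]e$. These segments may extend far outside $G$.

### 4.1 Existing Result: Flats of a Convex Surrogate

The next lemma adapts the subgradient argument of Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021). We apply it to signed measures that become nonnegative after corruption.

**Lemma 5.** *Let $G\subset\mathbb R^n$ be an open ball about $0$ of radius at most $1$, and let $\theta\mapsto\mu_\theta$ be an affine family of finite signed measures. Suppose that $\mu_\theta$ is a positive multiple of a member of $\mathcal P$ for $\theta\in G$, and that $\mu_\theta\circ\kappa\ge0$ for $|\theta|\le n(\Lambda+1)$. Given a convex correction of dimension $D<n$, put*
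$$\tilde R_\theta(u)=\int L(u,\cdot)\,d(\mu_\theta\circ\kappa),\qquad \Phi(\theta)=-\inf_{u\in U}\tilde R_\theta(u).$$
*Then $\Phi$ is $\Lambda$-ruled over $G$. If $\Phi$ is affine on $[\theta,\theta']\subset G$, then $\tilde R_\theta$ and $\tilde R_{\theta'}$ have a common minimizer.*

**Proof.** The integral is finite for $\theta\in G$, hence for all $\theta$ by affinity. It is convex in $u$ when $|\theta|\le n(\Lambda+1)$. The function $\Phi$ is a supremum of affine functions and is finite on $G$.

A regular simplex inscribed in the sphere of radius $n(\Lambda+1)$ contains the ball of radius $\Lambda+1$. In its barycentric coordinates, $\tilde R_\theta=\sum_{i=0}^n b_i(\theta)\tilde R^{(i)}$, with each $\tilde R^{(i)}$ convex. Extend these functions by $+\infty$ outside $U$.

Let $u$ minimize $\tilde R_\theta$, where $\theta\in G$. The sum rule for convex functions with a common domain (Rockafellar, 1970, Theorem 23.8) gives $V_i\in\partial\tilde R^{(i)}(u)$ with $\sum_i b_i(\theta)V_i=0$. Since $D<n$, the affine map $\theta'\mapsto\sum_i b_i(\theta')V_i$ vanishes on a line through $\theta$. On the part of that line inside the simplex, $u$ remains a minimizer, so $\Phi$ is affine there.

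For the last claim, let $u$ be a minimizer at the midpoint. Then $\tilde R_\theta(u)+\tilde R_{\theta'}(u)=-\Phi(\theta)-\Phi(\theta')$, so $u$ is a minimizer at both ends. ∎

### 4.2 A Rigidity Theorem

Each segment in Lemma 5 could lie in a single level set of the clean optimum. The next theorem shows that, when the segments are long, they cannot all do so, even approximately. It is proved in Appendix B.

**Theorem 6 (Rigidity).** *Let $G\subset\mathbb R^n$ be an open ball and let $s:G\to\mathbb R$ be continuous and nonconstant. Suppose that, for each $c\in s(G)$, the level set $\{s=c\}$ equals $G\cap H_c$ for an affine hyperplane $H_c$. Suppose also that no nonzero vector is parallel to infinitely many of the $H_c$.*

*Let $\Phi_j$ be $\Lambda_j$-ruled over $G$, with $\Lambda_j\to\infty$. Then, along a subsequence, there are $\theta_j\to\theta$ and $\theta_j'\to\theta'$ in $G$ such that $\Phi_j$ is affine on $[\theta_j,\theta_j']$ and $s(\theta)\ne s(\theta')$.*

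### 4.3 A Criterion for Lower Bounds

As in Example 4, we start from a measure that leaves one parameter undetermined and let a small perturbation determine it.

**Proposition 7.** *Let $P_0,Q$ be finite measures, and let $\nu_1,\dots,\nu_n$ be signed measures with each $|\nu_i|$ bounded by a multiple of $Q$. Put $Q_\theta=Q+\sum_i\theta_i\nu_i$. Suppose that the minimizers of $R_{P_0}$ form a line $w^s=w^0+s\xi$, and write $r_\mu(s)=R_\mu(w^s)$. Suppose that $r_Q$ and the $r_{\nu_i}$ are smooth near a point $s_*$, and that*
$$r_Q'(s_*)=0<r_Q''(s_*),\qquad \det\big(r_{\nu_i}^{(k)}(s_*)\big)_{i,k=1}^n\ne0.\tag{1}$$
*Then there is $K\ge1$ with the following property. For every corruption $\kappa$ and every $t\in(0,1/K]$ such that*
$$(P_0+tQ_\theta)\circ\kappa\ge0\quad\text{for all }|\theta|\le K,\tag{2}$$
*we have $e_\kappa(D)\ge t/K$ for all $D<n$.*

**Proof.** Choose a compact interval $J$ around $s_*$ on which $r_Q''>0$ and the determinant in (1) does not vanish. Choose a ball $G$ about $0$, of radius at most $1$, so small that for $\theta\in\overline G$ we have $Q_\theta\ge0$, $r_{Q_\theta}''>0$ on $J$, and $r_{Q_\theta}'$ vanishes at an interior point $s(\theta)$ of $J$. Then $s(\theta)$ is the unique minimizer of the convex function $r_{Q_\theta}$, and it is continuous in $\theta$.

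Its level sets are cut out by $H_c=\{\theta:r_{Q_\theta}'(c)=0\}$. These are hyperplanes because the determinant is nonzero, so $s$ is nonconstant. A vector $e$ is parallel to $H_c$ exactly when $\sum_i e_ir_{\nu_i}'(c)=0$. If this holds for infinitely many $c\in J$, Rolle's theorem shows that $\sum_i e_ir_{\nu_i}'$ and all its derivatives vanish at an accumulation point. The determinant condition then gives $e=0$. Thus $s$ satisfies the hypotheses of Theorem 6.

We next locate the nearly optimal models. For each $\delta>0$ there is $\varepsilon>0$ such that
$$R_{P_0+tQ_\theta}(w)\ge R_{P_0+tQ_\theta}(w^{s(\theta)})+\varepsilon t\tag{3}$$
whenever $0<t\le\varepsilon$, $\theta\in\overline G$ and $|w-w^{s(\theta)}|\ge\delta$. By convexity it suffices to consider distance exactly $\delta$. If (3) failed for every $\varepsilon$, there would be such triples with $t_j\to0$ and
$$\frac{R_{P_0}(w_j)-\min R_{P_0}}{t_j}+R_{Q_{\theta_j}}(w_j)\le r_{Q_{\theta_j}}(s(\theta_j))+o(1).$$
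At a limit point $(\theta,w)$, the model $w$ would lie on the line and minimize $R_{Q_\theta}$ there, at distance $\delta$ from $w^{s(\theta)}$. This contradicts uniqueness and proves (3). In particular, $R_{P_0+tQ_\theta}$ attains its minimum for all small $t$ and all $\theta\in G$.

Now suppose that the proposition fails for every $K=j$. We obtain corruptions $\kappa_j$ and numbers $t_j\le1/j$ satisfying (2), and corrections of dimension less than $n$ with errors less than $t_j/j$. For large $j$, Lemma 5 applied to $P_0+t_jQ_\theta$ gives a $(j/n-1)$-ruled function $\Phi_j$.

Take $\theta_j,\theta_j'$ from Theorem 6. By Lemma 5, their corrected risks have a common minimizer. Its linked model $w_j$ has excess risk $o(t_j)$ under both clean measures, since their total masses are bounded. By (3), $w_j$ converges both to $w^{s(\theta)}$ and to $w^{s(\theta')}$. These points are distinct, a contradiction. ∎

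## 5 Lower Bounds for the Mitigation of Attribute Corruption

### 5.1 Continuous Attributes

**Definition 8.** A corruption **blurs** $X$ with constant $\beta>0$ if $X$ contains a segment $x_a=x_0+av$, with $0\le a\le2$ and $v\ne0$, such that
$$\kappa_{x_0}+t\,\kappa_{x_{2a}}\ge\beta\sqrt t\,\kappa_{x_a}\qquad\text{for all }a,t\in[0,1].\tag{4}$$

This property is preserved when $\kappa$ is followed by any further corruption.

**Theorem 9.** *Suppose that Assumption 1 holds and that $f_+$ or $f_-$ is not a polynomial. For every $D$ and $\beta$ there is $\varepsilon>0$, depending only on $D$, $\beta$ and the loss, such that $e_\kappa(D)\ge\varepsilon$ whenever $\kappa$ blurs $X$ with constant $\beta$.*

**Corollary 10 (Dichotomy).** *Suppose that Assumption 1 holds and that $X$ contains a nontrivial segment. Let $\kappa$ keep the label and add independent Gaussian or Laplace noise of scale $\sigma>0$ to each attribute. Then an accurate convex correction of finite dimension exists if and only if $f_+$ and $f_-$ are polynomials. Otherwise, $e_\kappa(D)$ is at least a positive constant depending only on $D$ and the loss.*

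**Proof.** Convolution with the noise acts on the polynomials of degree at most $k$ by a triangular matrix with unit diagonal. Every monomial in $x$ times a label indicator is therefore estimable. For losses of degree at most $k$, Proposition 3 gives an accurate correction of dimension $2\binom{d+k}{k}$.

Conversely, choose a segment with $\|v\|_1\le\sigma$, and let $q_a$ be the density of the noisy version of $x_a$. For Laplace noise, $q_0\ge e^{-1}q_a$. For Gaussian noise, $q_0q_{2a}=e^{-a^2|v|^2/\sigma^2}q_a^2$, so
$$q_0+tq_{2a}\ge2\sqrt{tq_0q_{2a}}\ge\sqrt t\,q_a.$$
In both cases (4) holds with $\beta=1/e$, and Theorem 9 applies. ∎

To prove Theorem 9 we must satisfy the determinant condition (1). Its failure would force the loss to solve an Euler differential equation, which the next lemma excludes.

**Lemma 11.** *Let $g:\mathbb R\to\mathbb R$ be continuous and not a polynomial, let $\alpha_0\ne\alpha_1$, and let $n\ge1$. After possibly exchanging $\alpha_0$ and $\alpha_1$, there is $M>1$ such that $g$ satisfies no equation*
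$$\sum_{k=1}^n c_k(z-\alpha_0)^kg^{(k)}(z)=0,\qquad(c_1,\dots,c_n)\ne0,\tag{5}$$
*in the sense of distributions on the open interval between $\alpha_0$ and $\alpha_0+M(\alpha_1-\alpha_0)$.*

**Proof.** Suppose otherwise, and fix $M>1$. Then $g$ satisfies such an equation on this interval $I_0$. It also satisfies one centered at $\alpha_1$ on the interval $I_1$ obtained by exchanging the two points.

The leading coefficients do not vanish on the respective intervals, so $g$ is real analytic on both. The intervals overlap and $\alpha_0\in I_1$. Hence $g$ is analytic on $I_0\cup I_1$, and (5) holds on this whole interval.

Substituting the Taylor series $\sum_m b_m(z-\alpha_0)^m$ into (5) gives
$$b_m\sum_{k=1}^nc_k\,m(m-1)\cdots(m-k+1)=0.$$
The sum is a nonzero polynomial in $m$, so only finitely many $b_m$ are nonzero. Thus $g$ is a polynomial on $I_0\cup I_1$. These intervals exhaust $\mathbb R$ as $M\to\infty$, a contradiction. ∎

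**Proof of Theorem 9.** Restrict to distributions on the segment in Definition 8, and replace each linked model by its restriction to that segment. We may then assume that $X=[0,2]$ and $x_a=a$. Fix a label $y$ for which $f_y$ is not a polynomial. Apply Lemma 11 to $f_y$ and the points of Assumption 1, with $n=D+1$, and put $\Delta=\alpha_1-\alpha_0$.

*The base measure.* Let $P_0$ sit at the attribute $0$ and give the label $+1$ probability $p_0$. Its risk is minimized exactly on the line $w^s(a)=\alpha_0+\Delta as$.

For a convex function $g$, a function $\nu\in C_c^\infty(\mathbb R)$ and $s>0$,
$$\int g(\alpha_0+\Delta as)\,\nu(a)\,da=\frac1s\int g(\alpha_0+\Delta b)\,\nu(b/s)\,db.$$
This expression is smooth in $s$. Its $k$-th derivative is
$$\int(\Delta a)^kg^{(k)}(\alpha_0+\Delta as)\,\nu(a)\,da,\tag{6}$$
read as a distributional pairing. The formula is immediate for smooth $g$ and follows in general by mollification.

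*The measure $Q$.* Choose a smooth $\chi\ge0$ that is positive exactly on $(0,2)$. Choose a smooth nonzero $\chi_1\ge0$ supported in $(1/(2M),1/M)$. Let $Q$ have density $p_1\chi_1+\delta\chi$ on the label $+1$ and density $(1-p_1)\chi_1+\delta\chi$ on the label $-1$.

The convex function $b\mapsto F_1(\alpha_0+\Delta b)$ has its unique minimizer at $b=1$. For $\delta=0$ this gives $r_Q'(M)<0<r_Q'(2M)$. Fix $\delta>0$ small enough to keep these signs, and choose $s_*\in(M,2M)$ with $r_Q'(s_*)=0$.

The nonnegative measure $(f_++f_-)''$ dominates $F_1''$, which charges every neighborhood of $\alpha_1$. The score $\alpha_1$ occurs at $a=1/s_*$, where $\chi>0$. Hence (6) gives $r_Q''(s_*)>0$.

*The perturbations.* Regard $\nu\in C_c^\infty(0,1)$ as a signed density on the label $y$. The linear map
$$\nu\mapsto\big(r_\nu^{(k)}(s_*)\big)_{k=1}^n$$
is onto $\mathbb R^n$. Otherwise, a nonzero vector orthogonal to its range would give, by (6), an equation of the form (5) between $\alpha_0$ and $\alpha_0+s_*\Delta$. Lemma 11 excludes this because $s_*>M$.

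We can therefore choose $\nu_1,\dots,\nu_n$ satisfying (1). They are supported in a compact interval $I\subset(0,1)$, so they are bounded by multiples of $Q$. Proposition 7 supplies a constant $K$. All choices so far depend only on $D$ and the loss.

*Positivity after corruption.* Put $\omega=\int_I\kappa_a\,da$. Integrate (4) over $I$. Since $P_0$ charges both labels and $\chi$ is bounded below on $2I$, we get
$$(P_0+tQ)\circ\kappa\ge C^{-1}\beta\sqrt t\,\omega,$$
where $C$ depends only on the choices above. Enlarging $C$, we also have $(\sum_i\theta_i\nu_i)\circ\kappa\ge-CK\omega$ for $|\theta|\le K$. Thus (2) holds with
$$t=\min\{1/K,\ \beta^2/(C^4K^2)\},$$
and $e_\kappa(D)\ge t/K$. ∎

### 5.2 Finite Attribute Spaces

**Theorem 12.** *Let $X$ be finite and use the logistic loss. Let $\xi$ be a nonconstant affine function whose zero hyperplane is affinely spanned by points of $X$. Suppose that $|\xi|$ takes $m\ge1$ distinct nonzero values on $X$. There is $c_X>0$ such that, if $\kappa_x\ge\rho\,\kappa_{x'}$ for some $\rho>0$ and all $x,x'\in X$, then*
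$$e_\kappa(D)\ge c_X\,\rho\qquad\text{for all }D\le m.$$
*If $\kappa$ is an invertible kernel on $X\times Y$, there is an accurate convex correction of dimension $|X|+d$.*

**Proof.** We use the identities
$$f_+(z)+f_-(z)=2\log(2\cosh(z/2)),\qquad f_-(z)-f_+(z)=z.$$
Let $X_0=X\cap\{\xi=0\}$, and let $P_0$ be counting measure on $X_0\times Y$. Its risk is minimized exactly by the scores that vanish on $X_0$, which form the line $s\xi$.

Choose $x_1,\dots,x_m\in X$ such that the numbers $a_i=\xi(x_i)$ have distinct nonzero absolute values. Define $n=m+1$ perturbations by
$$\nu_i=\delta_{(x_i,+1)}+\delta_{(x_i,-1)}\quad(i\le m),\qquad \nu_n=\delta_{(x_1,-1)}-\delta_{(x_1,+1)}.$$
Then $r_{\nu_i}'(s)=a_i\tanh(a_is/2)$ for $i\le m$, and $r_{\nu_n}'(s)=a_1$. These functions are linearly independent, because the derivatives of the first $m$ decay at the distinct rates $e^{-|a_i|s}$. They are analytic, so their Wronskian is not identically zero, and it is nonzero at points arbitrarily close to $0$.

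Let $Q$ be counting measure on $X\times Y$ plus $b\nu_n$. Then
$$r_Q'(s)=\sum_{x\in X}\xi(x)\tanh(\xi(x)s/2)+ba_1,\qquad r_Q''>0.$$
Choose a small $s_*$ at which the Wronskian is nonzero, and then $|b|<1$ with $r_Q'(s_*)=0$. Condition (1) holds, and Proposition 7 supplies $K$.

For $x_0\in X_0$ and $|\theta|\le K$,
$$(P_0+tQ_\theta)\circ\kappa\ge\kappa_{x_0}-2Kt\sum_{x\in X}\kappa_x\ge\big(1-2Kt|X|/\rho\big)\kappa_{x_0}.$$
Since $\rho\le1$, we may take $t=\rho/(2K|X|)$, which proves the lower bound.

For the upper bound, apply Proposition 3 to $|X|-1$ attribute indicators and the $d+1$ coordinates of $(y,yx)$. ∎

**Corollary 13.** *Use the logistic loss on a finite set $X$. Let $\kappa$ keep the label and corrupt the attribute by an invertible stochastic matrix with positive entries. Let $D_*$ be the least dimension of an accurate convex correction.*

1. *For Lebesgue-almost every set $X$ of $N>d$ points in $\mathbb R^d$, and for every such set when $d=1$,*
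$$N-d+1\le D_*\le N+d.$$
2. *For $X=\{0,1\}^d$ with $d\ge8$,*
$$2^{\,d-2\lceil\sqrt d\rceil-1}\le D_*\le2^d+d.$$
*This includes independent bit flips at every rate in $(0,1/2)$.*

**Proof.** The upper bounds are those of Theorem 12, and positivity of the matrix gives some $\rho>0$.

For the first claim, let $\xi$ vanish at $d$ of the points. For almost every $X$, the other $N-d$ values of $|\xi|$ are distinct and nonzero. When $d=1$, take $\xi(x)=x-\min X$.

For the second claim, put $p=\lceil\sqrt d\rceil$, $q=p+1$ and $k=d-p-q-1\ge0$. Split the standard basis of $\mathbb R^d$ into vectors $e_0,\dots,e_k$, vectors $e_i'$ for $i$ modulo $p$, and vectors $e_l''$ for $l$ modulo $q$. Define the vertices
$$u_i=e_i'+\sum_{0\le j<k,\ j\equiv i\ (\mathrm{mod}\ p)}e_j,\qquad v_l=e_l''+\sum_{0\le j<k,\ j\equiv l\ (\mathrm{mod}\ q)}e_j.$$
Let $\xi$ be the linear function with $\xi(e_j)=2^j$ and $\xi(u_i)=\xi(v_l)=0$.

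Fix $j<k$, and let $i$ and $l$ be its residues modulo $p$ and $q$. Since $p$ and $q$ are coprime and $pq>k$, the supports of $u_i$ and $v_l$ meet only at $e_j$. Neither support contains $e_{j+1}$. Therefore $u_i+v_l-2e_j+e_{j+1}$ is a vertex of the cube, and $\xi$ vanishes on it.

An affine function that vanishes on these vertices, on the $u_i$ and $v_l$, and at the origin must double from each $e_j$ to $e_{j+1}$. It is thus a multiple of $\xi$. So the zero hyperplane of $\xi$ is spanned by vertices. Finally, $\xi$ takes all the values $1,\dots,2^{k+1}-1$, and Theorem 12 gives $D_*\ge2^{k+1}$. ∎

### 5.3 Discussion of the Bounds

The linear dependence on $\rho$ in Theorem 12 is optimal up to a logarithm. Indeed, as the noise rate tends to zero, a convex correction below the threshold gains at most a logarithmic factor over ignoring the noise.

**Proposition 14.** *In the setting of Theorem 12, let $\kappa$ replace the attribute by a uniform point of $X$ with probability $\eta\in(0,1/2]$. There are $c,C>0$, depending only on $X$, such that*
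$$c\,\eta\le e_\kappa(D)\le C\eta\log(1/\eta)\qquad\text{for }d+1\le D\le m.$$
*The uncorrected logistic loss satisfies the upper bound.*

**Proof.** The lower bound is Theorem 12 with $\rho=\eta/|X|$.

For $P\in\mathcal P$, both labels have positive probability. Hence $P\circ\kappa=(1-\eta)P+\eta P'$, for a probability measure $P'$, has full support, and its logistic risk has a minimizer $\tilde w$.

Let $w$ minimize $R_P$ and put $M=\log(1/\eta)$. Consider the linear constraints on $w'$ given by $w'(x)=w(x)$ where $|w(x)|\le M$, and
$$M\le\operatorname{sign}(w(x))\,w'(x)\le|w(x)|$$
elsewhere. They are satisfied by $w$, and the zero vector violates each by at most $M$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most the largest constraint violation times a constant of the coefficient matrix. Only finitely many matrices occur here, so there is a solution with $|w'|=O(M)$.

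The constraints give $R_P(w')\le R_P(w)+e^{-M}$. Optimality of $\tilde w$ then gives
$$R_P(\tilde w)\le R_P(w')+\frac{\eta}{1-\eta}R_{P'}(w')\le R_P(w)+O(\eta M).\qquad∎$$

## 6 Conclusions

We determined how far the Bayesian-inverse correction can be freed from the clean distribution while remaining convex.

- For logistic regression, label corruption requires no additional parameters. Attribute corruption requires about one for each attribute value on a generic finite space, and exponentially many on the hypercube.
- Under Gaussian or Laplace attribute noise, a finite-dimensional convex correction exists exactly for polynomial losses, where the method of moments already provides one.
- The distinction between label and attribute corruption drawn by Iacovissi et al. therefore persists under biased losses, auxiliary parameters and arbitrary links.

### 6.1 Limitations and Future Work

The constants come from compactness, so we obtain no rate for $e_\kappa(D)$ as $D$ grows. The bounds are worst-case, and the hard distributions put most of their mass on a hyperplane. We do not treat compactly supported additive noise. Finally, the results concern minimization of a loss that is convex on each example. They do not imply computational hardness, and they do not exclude two-stage estimators or stochastic gradient methods applied to a nonconvex unbiased loss.

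## Appendix A. Related Existing Paradigms

**Measurement error.** Unbiased corrections for noisy attributes go back to Stefanski (1989) and Nakamura (1990). Stefanski showed that unbiased estimation under Gaussian noise requires an entire function, which excludes the logistic score. That obstruction does not apply to finite spaces, to Laplace noise, or to the exponential loss. It also gives no positive lower bound on the error, since estimable functions are dense in the continuous functions on $X\times Y$. Loh and Wainwright (2012) analyze the nonconvex corrected least-squares objective. Datta and Zou (2017) restore convexity by first estimating and projecting the covariance matrix, in the spirit of the moment construction of Proposition 3.

**Dimension of convex surrogates.** An accurate convex correction indirectly elicits the clean optimum from the distributions $P\circ\kappa$, in the sense of Frongillo and Kash (2021) and Finocchiaro et al. (2021). The lower bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) ask whether a level set contains a flat of codimension $D$. Zhang (2026) uses this method to obtain an exponential bound for the Jaccard loss. In Corollary 13, each level set is itself cut out by the $d+1$ linear equations $\nabla R_P(w)=0$, so the method stops at $d+1$.

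Jia (2026) proves an unbounded gap between identification and identifiable elicitation for central moments. Our target is directly elicited by a smooth loss, so the gap here is due to convexity alone. With $d=1$, two parameters suffice without convexity and at least $|X|$ are needed with it.

## Appendix B. Proof of the Rigidity Theorem

We use the following standard facts.

- **(F1)** Every sequence of extended-real functions on a Euclidean space has an epi-convergent subsequence. Its limit $\Phi$ is lower semicontinuous. It satisfies $\Phi(\theta)\le\liminf_j\Phi_j(\theta_j)$ whenever $\theta_j\to\theta$, and $\Phi_j(\theta_j)\to\Phi(\theta)$ for some such sequence (Rockafellar and Wets, 1998, 7.2, 7.4 and 7.6).
- **(F2)** An epi-limit $\Phi$ of convex functions is convex. If it is proper, the convergence is uniform on compact subsets of the interior of $\{\Phi<\infty\}$ (ibid., 7.17).
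- **(F3)** A proper lower semicontinuous convex function that is bounded above on one line is constant on every parallel line (Rockafellar, 1970, Corollary 8.6.1).

Suppose that Theorem 6 fails. Call $(A,G',(\Phi_j))$ a *counterexample* if $A$ is an affine subspace, $G'\subset G\cap A$ is a ball open in $A$ on which $s$ is nonconstant, the functions $\Phi_j$ on $A$ are $\Lambda_j$-ruled over $G'$ for some $\Lambda_j\to\infty$, and the following holds.

> $(*)$ If, along a subsequence, $\theta_j\to\theta$ and $\theta_j'\to\theta'$ in $G'$, and $\Phi_j$ is affine on $[\theta_j,\theta_j']$, then $s(\theta)=s(\theta')$.

Fix a counterexample with $\dim A$ minimal. Balls and interiors are relative to $A$ unless stated otherwise. For each $j$ and $\theta\in G'$, fix a ruling direction $e_j(\theta)$.

Since the level sets of $s$ are hyperplane sections, we also have the following.

> $(\dagger)$ If $s$ is constant on a nonempty relatively open subset of an affine subspace $A'$, then it is constant on $A'\cap G$.

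**Claim.** *Let $B\subset G'$ be an open ball, let $\frac12B$ be the concentric ball of half the radius, and let $\mathcal J$ be an infinite set of indices. There are an infinite $\mathcal J'\subset\mathcal J$ and a value $c\in s(B)$ such that, for every $\theta\in\frac12B$, all limit points of $(e_j(\theta))_{j\in\mathcal J'}$ are parallel to $H_c$.*

Steps 1 to 4 prove the claim, and Step 5 derives a contradiction from it.

**Step 1: a normalized limit.** Let $B$ have center $o$ and radius $r$. By $(\dagger)$, $s$ is nonconstant on $\frac12B$. By $(*)$, $\Phi_j$ is therefore not affine on $\frac12B$ for large $j$. Subtract a supporting affine function at $o$ and multiply by a positive constant, so that
$$\Phi_j\ge0,\qquad\Phi_j(o)=0,\qquad\max_{\overline{\frac12B}}\Phi_j=1.$$
These operations preserve the segments on which $\Phi_j$ is affine.

By (F1) and (F2), pass to $\mathcal J'\subset\mathcal J$ along which $\Phi_j$ epi-converges to a convex function $\Phi$. Then $\Phi\ge0$, $\Phi(o)=0$, and $\Phi\le1$ on $\overline{\frac12B}$. By (F2) and the normalization, $\Phi$ does not vanish identically on any neighborhood of $\overline{\frac12B}$.

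**Step 2: a contact set with empty interior.** For a slope $\gamma$, let
$$C_\gamma=\arg\min_{A}\,(\Phi-\langle\gamma,\cdot\rangle).$$
We find $\gamma$ such that $C_\gamma$ meets $B$ and has empty interior.

For $z\in A$ with $|z-o|<0.6r$, let $p(z)$ minimize $\Phi+M|\cdot-z|^2$. Comparison with the nearest point of $\overline{\frac12B}$ gives $M|p(z)-z|^2\le1+M(0.1r)^2$. Fix $M$ large enough that $p(z)\in B$ for all such $z$.

The proximal map $p$ is continuous, and $p(z)\in C_{\gamma(z)}$ for $\gamma(z)=2M(z-p(z))$. We have $\gamma(o)=0$. If $\gamma$ vanished identically, every such $z$ would minimize $\Phi$, contrary to Step 1. So the continuous map $\gamma$ takes uncountably many values.

Contact sets with different slopes have disjoint interiors, so only countably many have nonempty interior. Fix a value $\gamma$ for which $C=C_\gamma$ has empty interior.

**Step 3: $s$ is constant on $C\cap B$.** Suppose not. We construct a counterexample on $A'=\operatorname{aff}C$, which has smaller dimension than $A$, by a partial Legendre transform.

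Let $\pi:A\to A'$ be the orthogonal projection. Choose a closed ball $W$ of $A'$, of radius $2\lambda>0$, such that a slightly larger closed ball $W^+$ lies in $C\cap B$. By $(\dagger)$, $s$ is nonconstant on the open half ball $\frac12W$.

Subtract $\langle\gamma,\cdot\rangle$ and one common constant from $\Phi$ and the $\Phi_j$. We obtain functions $\Psi$ and $\Psi_j$ such that $\Psi\ge0$ and $\{\Psi=0\}=C$. Define convex functions on $A'$ by
$$\Phi_j'(a)=\inf\{\Psi_j(\theta):\pi(\theta)=a\}.$$

*(a) For large $j$ this infimum is attained at every $a\in W$, and all minimizers are within $\delta_j$ of $a$, where $\delta_j\to0$.*

Fix $\delta>0$ so small that $\{\theta:\pi(\theta)\in W,\ |\theta-\pi(\theta)|\le\delta\}$ lies in $B$. The part of this set where $|\theta-\pi(\theta)|=\delta$ is compact and disjoint from $C$. By (F1), there is $\alpha>0$ such that $\Psi_j\ge2\alpha$ on that part for large $j$.

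For small $\varepsilon>0$, consider the compact set $(1-\varepsilon)W^++\varepsilon o$. It lies in the interior of $\{\Psi<\infty\}$, because $o$ does. Its projection covers $W$, its points are at distance less than $\delta$ from $A'$, and $\Psi\le\varepsilon\Psi(o)<\alpha$ on it. By (F2), $\Psi_j\le\alpha$ there for large $j$.

Thus, in every fiber over $W$, the convex function $\Psi_j$ is smaller at some point inside the $\delta$-ball than anywhere on its boundary. It is continuous on that ball, so its minimizers exist and lie inside. As $\delta$ was arbitrary, (a) follows. In particular $\Phi_j'$ is finite on $W$, and so it never equals $-\infty$.

*(b) For large $j$, the function $\Phi_j'$ is $(\Lambda_j/2)$-ruled over $\frac12W$.*

Let $a\in\frac12W$, and let $\theta\in B$ be a minimizer in its fiber. Write $e_j(\theta)=e'+e''$, with $e'$ parallel and $e''$ orthogonal to $A'$. Let $\ell$ be an affine function supporting $\Phi_j'$ at $a$. Then
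$$\ell\circ\pi\le\Phi_j'\circ\pi\le\Psi_j,$$
with equality at $\theta$. On the ruling segment through $\theta$, the difference $\Psi_j-\ell\circ\pi$ is affine, nonnegative and zero at the midpoint. It therefore vanishes on the whole segment.

It follows that $\Phi_j'$ is finite and affine on $a+[-\Lambda_j,\Lambda_j]e'$, and that every point of the ruling segment is a minimizer in its own fiber. Both $\theta$ and $\theta+\lambda e_j(\theta)$ project into $W$, so (a) gives $|e''|\le2\delta_j/\lambda$. Hence $|e'|\ge1/2$ for large $j$, uniformly in $a$.

*(c) The functions $\Phi_j'$ satisfy $(*)$ on $\frac12W$.*

Suppose that $\Phi_j'$ is affine on $[a_j,a_j']$, and lift the endpoints to minimizers $\theta_j,\theta_j'$ in their fibers. On $[\theta_j,\theta_j']$, the convex function $\Psi_j$ lies above the affine function $\Phi_j'\circ\pi$ and agrees with it at both ends. It is therefore affine there. By (a), the lifts have the same limits as $a_j$ and $a_j'$. Property $(*)$ for $\Phi_j$ now gives (c).

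Thus $(A',\frac12W,(\Phi_j'))$ is a counterexample of smaller dimension, which is impossible. We conclude that $s$ has a constant value $c$ on $C\cap B$.

**Step 4: limiting directions are parallel to $H_c$.** Let $\theta\in\frac12B$, and suppose that $e_j(\theta)\to e$ along a subsequence of $\mathcal J'$. On its ruling segment through $\theta$, the function $\Phi_j$ is affine and nonnegative, with value at most $1$ at the midpoint. Its slope there is at most $1/\Lambda_j$ in absolute value.

By (F1), $\Phi\le1$ on the entire line $\theta+\mathbb Re$. By (F3), $\Phi$ is invariant under translation along $e$. Since $\Phi-\langle\gamma,\cdot\rangle$ has a minimizer, $\langle\gamma,e\rangle=0$, and so $C+\mathbb Re=C$.

The set $C\cap B$ therefore contains a segment in direction $e$. By Step 3, this segment lies in $H_c$. The claim is proved.

**Step 5: conclusion.** Apply the claim repeatedly, starting from $B_1=G'$. Given $B_i$, it yields a value $c_i\in s(B_i)$ and an infinite subset $\mathcal J_i$ of the previous index set. Since $s$ is continuous and nonconstant on $\frac12B_i$, we can choose a ball $B_{i+1}$ with
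$$\overline{B_{i+1}}\subset\tfrac12B_i,\qquad c_i\notin s(B_{i+1}).$$
The values $c_i$ are distinct, and some point $\theta$ lies in every $\frac12B_i$.

Take a diagonal sequence of the $\mathcal J_i$ and a limit point $e$ of $e_j(\theta)$ along it. The unit vector $e$ is parallel to every $H_{c_i}$. This contradicts the hypothesis of Theorem 6. ∎

## References

A. Datta and H. Zou. CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, 2017.

J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

H. Hong and E. Tamer. A simple estimator for nonlinear error in variable models. *Journal of Econometrics*, 2003.

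L. Iacovissi, N. Lu and R. C. Williamson. Corruptions of supervised learning problems: Typology and mitigations. *Journal of Machine Learning Research*, 27, 2026. arXiv:2307.08643.

J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 2012.

T. Nakamura. Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. *Biometrika*, 1990.

N. Natarajan, I. S. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

G. Patrini, F. Nielsen, R. Nock and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 2016.

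R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. T. Rockafellar and R. J-B. Wets. *Variational Analysis*. Springer, 1998.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.

B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 2018.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
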